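# Exact transmission eigenvalue distribution for a chaotic cavity with two non-ideal leads in all three Dyson classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Landauer conductance of a chaotic cavity is the sum of its transmission eigenvalues. For general channel numbers, their joint density is known when at most one of the two leads contains a tunnel barrier. We determine it when both do, for Dyson index $\beta=1,2,4$. For channel numbers $n\le m$ and channel-dependent tunnel probabilities, it is an $n$-fold integral of three spherical functions. More is true when the tunnel probability is constant within each lead. For $n=m$ we obtain a Rodrigues formula built on an elementary product, with derivatives of half-integer order if $\beta=1$ and $n$ is odd. For all $n\le m$ we prove that the density is algebraic in the eigenvalues and the two tunnel probabilities if and only if $\beta n$ and $\beta m$ are both even, and in that case we give a finite formula. The conductance distribution follows by $n-1$ further integrations, and is in closed form for $n=1$, $\beta=2,4$.

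## 1. Introduction

Transport through a phase-coherent chaotic cavity is governed by its transmission eigenvalues [1]. With ideal leads they form a Jacobi ensemble [2,3]. From this starting point, Forrester and Kumar [4] used a recursion for the largest Wishart-Laguerre eigenvalue to obtain the exact conductance distribution, subject to a parity condition when $\beta=1$. As they note, non-ideal leads require a different measure on scattering matrices, the Poisson kernel [5,6,7]. This measure couples the eigenvalues to the eigenvectors, so that even the joint probability density function (PDF) of the eigenvalues is a difficult problem.

With barriers in both leads, Brouwer and Beenakker treated single-channel leads [8] and the limit of many channels [9]. Certain moments are known as power series in the reflectivity [10]. For general channel numbers, Vidal and Kanzieper [11] found the joint PDF for $\beta=2$ when one lead is ideal. Still with one ideal lead, their result was developed through Jack polynomials and extended to $\beta=1,4$ in [12,13]; see [14] for a recent review. To our knowledge, the literature has no such formula for two barriers. The time-reversal invariant classes $\beta=1,4$ are the harder ones, because their spherical functions are not determinants.

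Here we solve the two-barrier problem for all three classes by one method, which has two steps. The first moves one barrier through the cavity to the opposite lead, even if the leads have different widths. The second converts the remaining average over a circular ensemble into a Gaussian integral.

Several ingredients have precedents. Spherical functions were applied to disordered wires in [15,16], and a double barrier with circular ensemble phases appears in [17]. The map that we use to close channels is the one studied in [18]. The simplest case of our lemma is a fixed point formula of Atiyah-Bott type [19].

Section 2 states the results, and section 3 proves them. Section 4 treats the conductance. Two calculations are placed in appendices.

## 2. Exact distribution of the transmission eigenvalues

### 2.1. Setting

Let the leads carry $n\le m$ channels, and put
$$N=n+m,\qquad \theta=\beta/2,\qquad \nu_n=1+\theta(n-1),\qquad \nu=\nu_N .$$

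Let $V_n$ be the complex vector space of $n\times n$ matrices that are symmetric ($\beta=1$), arbitrary ($\beta=2$), or self-dual quaternion ($\beta=4$). For $\beta=4$, each entry is a complex $2\times2$ block and Kramers pairs are counted once. In that case tr is half the ordinary trace, and det is the square root of the ordinary determinant. For all $\beta$, $\det z$ and $\det(1-zy)$ are polynomials in $z,y\in V_n$, with $\det 1=1$.

We write $H_n$, $D_n$ and $\Sigma_n$ for the Hermitian elements, the strict contractions and the unitary elements of $V_n$. We put $h(z)=\det(1-zz^\dagger)$. The compact group $K_n$ acts by $z\mapsto U\cdot z=UzU'$, where $U$ is unitary and $U'$ is its transpose ($\beta=1$), an independent unitary ($\beta=2$), or its dual ($\beta=4$). The invariant probability measure $du$ on $\Sigma_n$ is Dyson's circular ensemble.

Given tunnel probabilities $\Gamma_{1j},\Gamma_{2j}\in(0,1]$, set
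$$A=\mathrm{diag}\big(\sqrt{1-\Gamma_{1j}}\big)_{j=1}^n,\qquad B=\mathrm{diag}\big(\sqrt{1-\Gamma_{2j}}\big)_{j=1}^m,\qquad \bar S=\mathrm{diag}(A,B).$$
The scattering matrix $S\in\Sigma_N$ has the Poisson density [7]
$$h(\bar S)^{\nu}\,|\det(1-\bar SS)|^{-2\nu}.\tag{1}$$
The transmission eigenvalues $T_1,\dots,T_n$ are the eigenvalues of $1-S_{11}S_{11}^\dagger$, where $S_{11}$ is the leading $n\times n$ block. We write their joint PDF as
$$P(T)=P_0(T)\,\rho(T),\qquad P_0(T)=C_0\prod_{j=1}^nT_j^{\theta(m-n+1)-1}\prod_{j<k}|T_j-T_k|^\beta .\tag{2}$$
Here $P_0$ is the normalised PDF for ideal leads, so the problem is to find $\rho$. We put $r=\mathrm{diag}(\sqrt{1-T_j})$.

### 2.2. Arbitrary barriers

For positive $X\in H_n$ with leading principal minors $\Delta_j(X)$, let $\Delta_s=\prod_j\Delta_j^{s_j-s_{j+1}}$, where $s_{n+1}=0$. The spherical functions of $D_n$ are
$$\varphi^{(n)}_s(z)=\int_{K_n}\Delta_s\big(\mathcal C(U\cdot z)\big)\,dU,\tag{3}$$
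where $\mathcal C(z)$ is the Hermitian part of $(1+z)(1-z)^{-1}$. They depend only on the singular values of $z$. We take
$$s_j=\tfrac12+\theta(j-1)+i\lambda_j,\qquad \lambda\in\mathbb R^n .$$
The Plancherel density of $D_n$ is proportional to
$$\mathrm{Pl}(\lambda)=\prod_j\lambda_j\tanh\pi\lambda_j\ \prod_{j<k}\prod_{\pm}\left|\frac{\Gamma(\theta+i(\lambda_j\pm\lambda_k))}{\Gamma(i(\lambda_j\pm\lambda_k))}\right|^2 .$$
Let $\omega(\lambda)$ be the probability density proportional to $\mathrm{Pl}(\lambda)\prod_j|\Gamma(\theta m+\frac12+i\lambda_j)|^2$.

**Theorem 1.** *For $\beta=1,2,4$, all $n\le m$ and all tunnel probabilities in $(0,1]$,*
$$\rho(T)=\prod_{j=1}^nT_j^{-\nu}\int_{\mathbb R^n}\varphi^{(n)}_s(r)\,\varphi^{(n)}_s(A)\,\varphi^{(m)}_{(s,0,\dots,0)}(B)\,\omega(\lambda)\,d\lambda .\tag{4}$$

### 2.3. Uniform barriers and equal leads

We call the barriers *uniform* if $\Gamma_{1j}=\Gamma_1$ and $\Gamma_{2j}=\Gamma_2$ for all $j$, with $\Gamma_1,\Gamma_2\in(0,1)$. In this case put $a=\sqrt{1-\Gamma_1}$ and $b=\sqrt{1-\Gamma_2}$, and define $w_j\in(0,ab]$ by
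$$T_j=\frac{\Gamma_1\Gamma_2\,w_j}{(a-bw_j)(b-aw_j)},\qquad\text{that is,}\qquad w_j+\frac1{w_j}=\frac{a^2+b^2+\Gamma_1\Gamma_2/T_j}{ab}.\tag{5}$$
The formulas below are built from
$$Z(w)=\prod_j\frac1{1-w_j^2}\prod_{j<k}\frac1{(1-w_jw_k)^\beta},\qquad c_\ell=\prod_{j=0}^{n-1}\frac{\Gamma(1+\theta j+\ell)}{\Gamma(1+\theta j)} .$$

Cayley's operator on $H_n$ or $V_n$ is defined by $\det(\partial_z)e^{\mathrm{tr}\,zy}=\det(y)\,e^{\mathrm{tr}\,zy}$. On symmetric functions of the eigenvalues $x_j$ it acts as [20]
$$\prod_{j<k}(x_j-x_k)^{-1}\det\Big[x_j^{n-k}\Big(\frac{\partial}{\partial x_j}+\frac{\theta(n-k)}{x_j}\Big)\Big]_{j,k=1}^n .\tag{6}$$
For $\beta=1$ we also need its powers of order $\ell\in\frac12+\mathbb Z_{\ge0}$. These are the Riemann-Liouville operators (cf. [21])
$$\begin{aligned}\det(-\partial_X)^\ell F&=\det(-\partial_X)^{\ell+1/2}\,\pi^{-n/2}\int_{\mathbb R^n}F(X+xx^{\mathsf T})\,dx,\\ \det(\partial_R)^\ell F&=\det(\partial_R)^{\ell+1/2}\,\pi^{-n/2}\int_{xx^{\mathsf T}<R}F(R-xx^{\mathsf T})\,dx.\end{aligned}\tag{7}$$

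**Theorem 2.** *Let $\beta=1,2,4$, let the barriers be uniform, and let $m=n$ and $\ell=\theta n$. Regard $T$ as a matrix in $H_n$ with $0<T<1$, and put $R=1-T$ and $X=T^{-1}$. Then*
$$\rho=\frac1{c_\ell^2}\det(\partial_R)^\ell\Big[\frac{(\det R)^\ell}{(\det T)^{\nu}}\,\det(-\partial_X)^\ell f\Big],\qquad f=Z(w)\prod_{j=1}^n\Big(\frac{\Gamma_1\Gamma_2w_j}{ab}\Big)^{\nu_n}.\tag{8}$$

### 2.4. Uniform barriers and arbitrary leads

Let $C_\kappa$ be the Jack polynomials with parameter $1/\theta$, normalised by $\sum_{|\kappa|=k}C_\kappa(x)=(\sum_j x_j)^k$. A matrix argument stands for its eigenvalues. With $(\alpha)_\kappa=\prod_j(\alpha-\theta(j-1))_{\kappa_j}$, put
$${}_2F_1(\alpha,\alpha;c;x,y)=\sum_\kappa\frac{(\alpha)_\kappa^2}{(c)_\kappa}\,\frac{C_\kappa(x)C_\kappa(y)}{|\kappa|!\,C_\kappa(1)} .$$
We omit $y$ when $y=1$.

Suppose that $\theta n$ and $\theta m$ are integers. The following series in $m$ variables then terminates:
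$$Q(x_1,\dots,x_n)={}_2F_1\big(-\theta n,-\theta n;\nu_m;(x_1,\dots,x_n,b^2,\dots,b^2)\big).$$
It is symmetric, and has degree at most $\theta n$ in each $x_j$. Hence $Q=\tilde Q(e_0,\dots,e_n)$, where the $e_j$ are the elementary symmetric polynomials, $e_0=1$, and $\tilde Q$ is homogeneous of degree $\theta n$.

Introduce the diagonal matrices $w=\mathrm{diag}(w_j)$ and
$$\sigma=r\,\frac{a-bw}{1-abw},\qquad\tau=r\,\frac{b-aw}{1-abw},\qquad\eta=\frac1{1-\tau^2}.$$
Define polynomials $p_0,\dots,p_n$ and $q$ on $V_n$ by
$$\sum_{j=0}^n\zeta^jp_j(v)=\det\big[(v+\tau w)\eta(1+\tau vw)+\zeta\,(w+v\tau)\eta(\tau+vw)\big],\tag{9}$$
$$q(v)=\left(\frac{\det(1-\sigma v)\det(v-\sigma)}{\det(1-\sigma^2)}\right)^{\theta m}\tilde Q\big(p_0(v),\dots,p_n(v)\big).$$
For $\beta=4$, the square root in (9) is fixed by $p_0=\det(v+\tau w)\det(1+\tau wv)\det\eta$. Appendix A shows that it is a polynomial.

**Theorem 3.** *Let $\beta=1,2,4$, let the barriers be uniform, and let $n\le m$. Then $\rho$ is an algebraic function of $(T_1,\dots,T_n,\Gamma_1,\Gamma_2)$ if and only if $\beta n$ and $\beta m$ are both even. In that case it is a rational function of $(w_1,\dots,w_n,a,b)$, given by*
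$$\rho=\frac{Z(w)}{c_{\theta N}\,\Gamma_2^{\theta n(m-n)}}\prod_{j=1}^n\Big(\frac{\Gamma_1\Gamma_2w_j}{abT_j}\Big)^{\nu}\ \det(\partial_z)^{\theta N}q(\hat z)\Big|_{z=0},\qquad\hat z_{jk}=\frac{z_{jk}}{1-w_jw_k}.\tag{10}$$

Thus (10) covers all channel numbers for $\beta=2,4$, and all even channel numbers for $\beta=1$.

## 3. Derivation

### 3.1. Standard results

We use four groups of facts from analysis on symmetric domains.

**(i) Möbius maps** [5,22]. For a real diagonal matrix $d$ with $\|d\|<1$, let
$$\mu_d(z)=d+\sqrt{1-d^2}\,z(1+dz)^{-1}\sqrt{1-d^2},\qquad J_d(z)=\frac{|\det(1+dz)|^2}{\det(1-d^2)} .$$
The map $\mu_d$ is an automorphism of $D_n$ with inverse $\mu_{-d}$, and it preserves $\Sigma_n$. Moreover
$$h(\mu_d(z))=\frac{h(z)}{J_d(z)},\qquad\int_{\Sigma_n}F(u)\,du=\int_{\Sigma_n}F(\mu_d(v))\,J_d(v)^{-\nu_n}\,dv.\tag{11}$$

**(ii) Spherical transform** [22,23]. For real $\lambda$ we have $|\varphi_s|\le1$, and the product formula reads
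$$\int_{K_n}\varphi_s(\mu_d(U\cdot z))\,dU=\varphi_s(d)\,\varphi_s(z).\tag{12}$$
The invariant measure $d\iota$ on $D_n$ has radial part $\prod_jT_j^{-2\nu_n}\prod_{j<k}|T_j-T_k|^\beta\,dT$, where the $T_j$ are the eigenvalues of $1-zz^\dagger$.

Let $F\in L^1(d\iota)$ be continuous and $K_n$-invariant, and put $\hat F(\lambda)=\int F\varphi_s\,d\iota$. If $\hat F\cdot\mathrm{Pl}$ is integrable, then $F$ is a fixed constant times $\int\hat F\,\varphi_s\,\mathrm{Pl}\,d\lambda$. Berezin's integral [24] states that
$$\int h^{\nu}\varphi_s\,d\iota=\text{const}\cdot\prod_j\big|\Gamma(\nu-\nu_n+\tfrac12+i\lambda_j)\big|^2\qquad(\nu>2\nu_n-1).\tag{13}$$
For us $\nu-\nu_n=\theta m$, and the inequality holds because $m\ge n$.

**(iii) Faraut-Korányi expansion** [22, chapters XI, XII, XV]. Give the polynomials on $V_n$ the inner product $(\cdot,\cdot)$ of the normalised Gaussian measure proportional to $e^{-\mathrm{tr}\,zz^\dagger}$. They split into inequivalent irreducible $K_n$-modules $\mathcal P_\kappa$, with reproducing kernels $\mathcal K_\kappa$. These have the following properties.

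- Multiplication by $\det^\ell$ maps $\mathcal P_\kappa$ onto $\mathcal P_{\kappa+\ell}$, for $\ell\in\mathbb Z_{\ge0}$.
- We have $\mathcal K_\kappa(z,z)=C_\kappa(zz^\dagger)/|\kappa|!$ and $\sum_{|\kappa|=k}\mathcal K_\kappa(z,y)=(\mathrm{tr}\,zy^\dagger)^k/k!$.
- The elements of $\mathcal P_\kappa$ invariant under conjugation by $O(n)$, $U(n)$ or $Sp(n)$, according to $\beta$, are the multiples of $\mathcal K_\kappa(z,1)=C_\kappa(z)/|\kappa|!$.

For $\|z\|\,\|y\|<1$, any polynomial $F$ and any $G\in\mathcal P_\kappa$,
$$\det(1-zy^\dagger)^{-\alpha}=\sum_\kappa(\alpha)_\kappa\mathcal K_\kappa(z,y),\qquad\int_{\Sigma_n}F\bar G\,du=\frac{(F,G)}{(\nu_n)_\kappa}.\tag{14}$$
The series converges locally uniformly. Schur orthogonality then gives
$$\int_{K_n}\big|\det(1-(U\cdot z)y^\dagger)\big|^{-2\alpha}dU={}_2F_1(\alpha,\alpha;\nu_n;zz^\dagger,yy^\dagger).\tag{15}$$
We also need Euler's transformation,
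$${}_2F_1(\alpha,\alpha;c;x)=\det(1-x)^{c-2\alpha}\,{}_2F_1(c-\alpha,c-\alpha;c;x).$$

**(iv) Gamma integral and Cayley identities** [22, chapters VII, XI]. For $F\in\mathcal P_\kappa$, $\ell\ge0$ and a suitable normalisation of Lebesgue measure on $H_n$,
$$\int_{Y>0}e^{-\mathrm{tr}\,XY}F(Y)(\det Y)^\ell\,dY=c_\ell\,(\nu_n+\ell)_\kappa\,(\det X)^{-\nu_n-\ell}F(X^{-1}).$$
For integer $\ell$ one has
$$\det(-\partial_X)^\ell(\det X)^{-\nu_n}=c_\ell(\det X)^{-\nu_n-\ell},\qquad\det(\partial_R)^\ell\big[(\det R)^\ell F\big]=c_\ell\frac{(\nu_n+\ell)_\kappa}{(\nu_n)_\kappa}F.\tag{16}$$

Both identities extend to the operators (7), because $\pi^{-n/2}\int e^{-x^{\mathsf T}Yx}dx=(\det Y)^{-1/2}$. For the first, apply the operator under the gamma integral. For the second, the $x$-integral is a convolution. Comparing Laplace transforms shows that it sends $(\det R)^\ell F$ to
$$\frac{c_\ell\,(\nu_n+\ell)_\kappa}{c_{\ell+1/2}\,(\nu_n+\ell+\frac12)_\kappa}\,(\det R)^{\ell+1/2}F,$$
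and the integer case applies to this.

### 3.2. Moving a barrier through the cavity: proof of Theorem 1

By the polar decomposition [1], the matrices in $\Sigma_N$ with transmission eigenvalues $T$ form the $K_n\times K_m$ orbit of
$$M=\begin{pmatrix}-r&\sqrt T&0\\ \sqrt T&r&0\\0&0&1_{m-n}\end{pmatrix}.$$
The circular ensemble is invariant under this group, so $\rho$ is the average of (1) over the orbit:
$$\rho(T)=h(A)^\nu h(B)^\nu\Big\langle\big|\det(1-\mathrm{diag}(z,y)M)\big|^{-2\nu}\Big\rangle .\tag{17}$$
Here $z$ and $y$ are independent and uniform on the orbits $K_n\cdot A$ and $K_m\cdot B$. In particular, $\rho$ is continuous on $[0,1]^n$.

For a block matrix $S$ with leading block of size $n$, put
$$S[y]=S_{11}+S_{12}\,y(1-S_{22}y)^{-1}S_{21}.$$
Eliminating the second block of unknowns from a linear system gives
$$\big(S(1-\mathrm{diag}(z,y)S)^{-1}\big)_{11}=S[y]\,(1-zS[y])^{-1}.\tag{18}$$

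For $y\in D_m$, define
$$y^\flat=y[1]=y_{11}+y_{12}(1-y_{22})^{-1}y_{21},$$
with $y^\flat=y$ if $m=n$. By the Schur complement formula, $(1-y^\flat)^{-1}$ is the leading block of $(1-y)^{-1}$. Therefore
$$\mathcal C(y^\flat)=\mathcal C(y)_{11}.\tag{19}$$
Since $\mathcal C(z)>0$ exactly when $\|z\|<1$, it follows that $y^\flat\in D_n$. Applying (18) to the matrix $y$, with $\mathrm{diag}(r,1)$ as the block diagonal factor, gives $M[y]=\mu_{-r}(y^\flat)$.

By (11), a matrix with density (1) can be generated as $S=\mu_{\bar S}(S_0)$, where $S_0$ is drawn from the circular ensemble. Equation (18) gives $S_{11}=\mu_A(S_0[-B])$. Inserting the polar decomposition of $S_0$, we obtain the equality in law
$$S_{11}=\mu_A\big(U\cdot\mu_{-r_0}(y^\flat)\big).\tag{20}$$
The three random elements in (20) are independent. The element $U$ is Haar distributed on $K_n$, $y$ is uniform on $K_m\cdot B$, and the eigenvalues of $1-r_0^2$ have PDF $P_0$.

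The map $y\mapsto y^\flat$ commutes with the subgroup $K_n\subset K_m$. Hence the law of $y^\flat$ is $K_n$-invariant, and (3) and (19) give
$$\langle\varphi^{(n)}_s(y^\flat)\rangle=\langle\Delta_s(\mathcal C(y)_{11})\rangle=\varphi^{(m)}_{(s,0)}(B).\tag{21}$$
In particular, the right side has modulus at most one. Applying (12) twice in (20), we find
$$\langle\varphi_s^{(n)}(S_{11})\rangle=\varphi_s^{(n)}(A)\,\varphi^{(m)}_{(s,0)}(B)\,\langle\varphi^{(n)}_s(r_0)\rangle .\tag{22}$$

Now $\nu-2\nu_n=\theta(m-n+1)-1$. Thus $P_0\,dT$ and $P\,dT$ are the radial parts of $h^\nu d\iota$ and $\rho h^\nu d\iota$, up to the same constant. Equation (22) says that the transform of $\rho h^\nu$ is the transform of $h^\nu$ multiplied by $\varphi_s^{(n)}(A)\varphi^{(m)}_{(s,0)}(B)$.

By (13), this transform decays exponentially, so it can be inverted. We obtain (4) up to a constant that does not depend on $A$ or $B$. Setting $A=0$, $B=0$ and $r=0$ shows that the constant is one. ∎

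By (12) and (21), the product $\varphi_s^{(n)}(A)\varphi^{(m)}_{(s,0)}(B)$ is the mean of $\varphi_s^{(n)}(z)$ for $z=\mu_A(y^\flat)$. So (4) shows that two barriers act exactly as one random barrier $z$ in the narrower lead. The one-barrier density, found in [11,13], follows from (15) and (17). Hence
$$\rho(T)=\big\langle h(z)^\nu\,{}_2F_1(\nu,\nu;\nu_n;1-T,zz^\dagger)\big\rangle,\qquad z=\mu_A(y^\flat).\tag{23}$$

### 3.3. From the circular ensemble to a Gaussian integral

**Lemma.** *Let $w$ be diagonal with entries in $[0,1)$, let $q$ be a polynomial on $V_n$, and let $\ell\in\mathbb Z_{\ge0}$. With $\hat z$ as in (10),*
$$\int_{\Sigma_n}\frac{q(v)\,dv}{(\det v)^{\ell}\,\det(1-wvwv^\dagger)^{\nu_n+\ell}}=\frac{Z(w)}{c_\ell}\,\det(\partial_z)^\ell q(\hat z)\Big|_{z=0}.\tag{24}$$

*Proof.* On $\Sigma_n$ we have $1/\det v=\overline{\det v}$. Expand the other determinant by (14). If $\{\psi_i\}$ is an orthonormal basis of $\mathcal P_\kappa$, the term indexed by $\kappa$ is
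$$(\nu_n+\ell)_\kappa\sum_i\int_{\Sigma_n}q(v)\,\psi_i(wvw)\ \overline{\psi_i(v)(\det v)^\ell}\ dv .$$

The conjugated polynomial lies in $\mathcal P_{\kappa+\ell}$. By (14), we may therefore replace $dv$ by the Gaussian measure if we divide by
$$(\nu_n)_{\kappa+\ell}=c_\ell\,(\nu_n+\ell)_\kappa .$$
The coefficient becomes $1/c_\ell$, which does not depend on $\kappa$.

The kernels now sum to $\exp\mathrm{tr}(wzwz^\dagger)$. The sum may be taken inside the integral by dominated convergence, since
$$0\le\mathrm{tr}(wzwz^\dagger)\le\|w\|^2\,\mathrm{tr}(zz^\dagger).$$
So the left side of (24) is $1/c_\ell$ times the Gaussian mean of $q(z)\,\overline{(\det z)^\ell}\,\exp\mathrm{tr}(wzwz^\dagger)$.

The self-adjoint map $z\mapsto z-wzw$ has the eigenvalues $1-w_j^2$ with multiplicity one, and $1-w_jw_k$ ($j<k$) with multiplicity $\beta$. Its determinant is $1/Z(w)$, and its inverse is $z\mapsto\hat z$. Integrating monomials in orthonormal eigencoordinates shows that the Gaussian mean is $Z(w)\,\big(q(\hat z),(\det z)^\ell\big)$. Finally, $(F,\det^\ell)=\det(\partial_z)^\ell F|_{z=0}$ for any polynomial $F$. ∎

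### 3.4. Equal leads: proof of Theorem 2

In this case $z=(a+bu)(1+abu)^{-1}$ in (23), with $u$ uniform on $\Sigma_n$. Put $Y=zz^\dagger$ and
$$W=\frac{Y}{1-Y}=\frac{a^2+b^2+ab(u+u^\dagger)}{\Gamma_1\Gamma_2}\ge0 .$$
Both matrices lie in $H_n$ and have conjugation invariant laws. Also $\|Y\|$ is bounded away from one.

From $(1-RY)(1-Y)^{-1}=T(X+W)$ and (iii), we get
$$\frac{\langle\det(X+W)^{-\nu}\rangle}{(\det T)^\nu}=\Big\langle\frac{\det(1-Y)^\nu}{\det(1-RY)^\nu}\Big\rangle=\sum_\kappa(\nu)_\kappa\,C_\kappa(R)\,\frac{\langle\det(1-Y)^\nu C_\kappa(Y)\rangle}{|\kappa|!\,C_\kappa(1)} .$$
The series converges absolutely and uniformly on a complex neighbourhood of $\|R\|\le1$. We may therefore apply $\det(\partial_R)^\ell(\det R)^\ell$ term by term.

Since $\nu=\nu_n+\ell$, the second identity in (16) multiplies each term by $c_\ell(\nu)_\kappa/(\nu_n)_\kappa$. By (23), the result is $c_\ell\rho$. The first identity in (16) gives
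$$c_\ell\,\langle\det(X+W)^{-\nu}\rangle=\det(-\partial_X)^\ell\langle\det(X+W)^{-\nu_n}\rangle .$$
It remains to show that the last average is $f$.

By invariance we may take $X$ diagonal. Then (5) gives
$$X+W=\frac{ab}{\Gamma_1\Gamma_2}\,(w+w^{-1}+u+u^\dagger).$$
Let $v=\mu_w(u)$ and $G=(1-w^2)^{-1/2}(1+wu)$, so that $vG=(1-w^2)^{-1/2}(u+w)$. Expanding both sides shows that
$$w+w^{-1}+u+u^\dagger=G^\dagger\,(w^{-1}-v^\dagger wv)\,G .$$
The factor $|\det G|^{-2\nu_n}=J_w(u)^{-\nu_n}$ is the Jacobian in (11). Therefore
$$\int_{\Sigma_n}\frac{du}{\det(w+w^{-1}+u+u^\dagger)^{\nu_n}}=\int_{\Sigma_n}\frac{(\det w)^{\nu_n}\,dv}{\det(1-wvwv^\dagger)^{\nu_n}}=(\det w)^{\nu_n}Z(w),$$
where the last step is the lemma with $q=1$ and $\ell=0$. ∎

### 3.5. Arbitrary leads: proof of Theorem 3

The necessity of the parity condition is proved in Appendix B. Here we assume that $\theta n$ and $\theta m$ are integers.

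In (17) we now have $z=au$ and $y=bu'$, with $u$ and $u'$ uniform on $\Sigma_n$ and $\Sigma_m$. Taking a Schur complement gives
$$\big|\det(1-\mathrm{diag}(z,y)M)\big|=|\det(1+aru)|\ \big|\det(1-u'\,\mathrm{diag}(x,b1_{m-n}))\big|,\qquad x=b\,\mu_r(au).$$
We integrate over $u'$ by (15) and apply Euler's transformation. Since $\nu_m-\nu=-\theta n$, the result is
$$\rho=\Gamma_1^{n\nu}\,\Gamma_2^{n\nu-\theta n(m-n)}\int_{\Sigma_n}\frac{Q(x^\dagger x)\,du}{|\det(1+aru)|^{2\nu}\,h(x)^{\nu+\theta n}} .\tag{25}$$

Next substitute $u=\mu_{-\sigma}(v)$, and write $\xi=\sqrt w\,v\sqrt w$. Appendix A establishes the three identities
$$x=\mu_\tau(\xi),\qquad|\det(1+aru)|^2=\frac{J_\tau(\xi)}{J_{-\sigma}(v)}\prod_j\frac{abT_j}{w_j},\qquad J_\tau(\xi)\,e_j(x^\dagger x)=\frac{p_j(v)}{\det v}.\tag{26}$$
By the first two and (11), the integral in (25) equals
$$\prod_j\Big(\frac{w_j}{abT_j}\Big)^\nu\int_{\Sigma_n}\frac{J_{-\sigma}(v)^{\theta m}\,J_\tau(\xi)^{\theta n}\,Q(x^\dagger x)}{h(\xi)^{\nu_n+\theta N}}\,dv .$$
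Here we used $\nu-\nu_n=\theta m$ and $\nu+\theta n=\nu_n+\theta N$.

On $\Sigma_n$ we have $\overline{\det(1-\sigma v)}=\det(v-\sigma)/\det v$. Together with the third identity in (26) and the homogeneity of $\tilde Q$, this shows that the numerator is $q(v)/(\det v)^{\theta N}$. Also $h(\xi)=\det(1-wvwv^\dagger)$. The lemma with $\ell=\theta N$ now gives (10).

The right side of (10) is rational in $w$, $r$, $a$ and $b$. The derivation is valid for either sign of each $r_j$, and changing a sign does not change the orbit of $M$. Thus (10) is even in each $r_j$. By (5), $r_j^2$ is rational in $w_j$, $a$ and $b$, so $\rho$ is rational in $(w,a,b)$. These variables are algebraic in $(T,\Gamma_1,\Gamma_2)$. ∎

## 4. Distribution of the Landauer conductance

The dimensionless conductance $g=\sum_jT_j$ has the PDF
$$P_g(g)=\int_{[0,1]^n}\delta\Big(g-\sum_jT_j\Big)\,P_0(T)\,\rho(T)\,dT .\tag{27}$$
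The case $\rho=1$ is the integral evaluated in [4]. We give three applications for uniform barriers.

**One single-channel lead.** For $n=1$, no integration remains in (27). For $\beta=2,4$ and every $m$, Theorem 3 gives
$$P_g(g)=\frac{\theta m\,\Gamma_2^{1+\theta}}{g^2\,(1-w^2)^{1+\theta(m+1)}}\Big(\frac{\Gamma_1w}{ab}\Big)^{1+\theta m}\,[v^{\theta(m+1)}]\,q(v).$$
Here $w$ is given by (5) with $T_1=g$, and the square bracket extracts a coefficient.

**Two channels in each lead, $\beta=1$.** This is the smallest orthogonal case with an algebraic density. By (6), Cayley's operator is
$$\mathsf D_x=\partial_1\partial_2+\frac{\partial_2-\partial_1}{2(x_1-x_2)}.$$
With $X_j=1/T_j$, Theorem 2 becomes
$$P(T_1,T_2)=\frac{|T_1-T_2|}{3\sqrt{T_1T_2}}\Big(\frac{\Gamma_1\Gamma_2}{ab}\Big)^3\,\mathsf D_T\left[\frac{(1-T_1)(1-T_2)}{(T_1T_2)^{5/2}}\ \mathsf D_X\,\frac{(w_1w_2)^{3/2}}{(1-w_1^2)(1-w_2^2)(1-w_1w_2)}\right].$$
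Thus $P_g$ is a single integral of an explicit algebraic function.

**Opaque barriers.** Let $m=n$ with $\beta n$ even, and let $\Gamma_1=\Gamma_2=\epsilon\to0$. We have $S=a+\epsilon S_0(1+aS_0)^{-1}$. Hence the variables $y_j=T_j/\epsilon^2$ converge almost surely to the squared singular values of the off-diagonal block of $(1+S_0)^{-1}$, which is almost surely invertible.

In (2) and (8) the powers of $\epsilon$ cancel, and the PDF of the $y_j$ converges locally uniformly on $(0,\infty)^n$. The limiting PDF is therefore
$$\frac{C_0}{c_\ell^2}\prod_jy_j^{\theta-1}\prod_{j<k}|y_j-y_k|^\beta\ \det(-\partial_y)^\ell\Big[(\det y)^{-\nu}\det(-\partial_{y^{-1}})^\ell\big((\det w)^{\nu_n}Z(w)\big)\Big],$$
where now $w_j+1/w_j=2+1/y_j$ with $0<w_j<1$. For $n=1$ this reduces to
$$\frac{4(1+y)}{(1+4y)^{5/2}}\quad(\beta=2),\qquad\frac{24y(3+4y+3y^2)}{(1+4y)^{9/2}}\quad(\beta=4),$$
which are the single-channel laws of Brouwer and Beenakker [8].

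## 5. Summary and conclusion

We have found the joint PDF of the transmission eigenvalues of a chaotic cavity with barriers in both leads, for $\beta=1,2,4$ and all channel numbers. The integral (4) covers arbitrary tunnel probabilities. For uniform barriers, equal leads give the Rodrigues formula (8), and the finite formula (10) applies in exactly those cases where the density is algebraic.

For $n\ge2$ we have not evaluated the last integration (27) in closed form. It would be interesting to know whether a recursion like that of [4] can perform it.

## Appendix A. Proof of the identities (26)

Let a $2\times2$ block matrix $\mathbf g$ with real diagonal blocks act by
$$\mathbf g(z)=(g_{11}z+g_{12})(g_{21}z+g_{22})^{-1},$$
and put $J(\mathbf g,z)=|\det(g_{21}z+g_{22})|^2$. Then $J(\mathbf g\mathbf g',z)=J(\mathbf g,\mathbf g'(z))\,J(\mathbf g',z)$. Define
$$L(d)=\frac1{\sqrt{1-d^2}}\begin{pmatrix}1&d\\d&1\end{pmatrix},\qquad E(c)=\begin{pmatrix}c^{1/2}&0\\0&c^{-1/2}\end{pmatrix}.$$
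These act as $\mu_d$ and as $z\mapsto\sqrt c\,z\sqrt c$, and $J(L(d),z)=J_d(z)$. Thus $x=\mathbf g(u)$, where
$$\mathbf g=E(b)L(r)E(a)=\frac1{\sqrt{abT}}\begin{pmatrix}ab&br\\ar&1\end{pmatrix}.$$

From (5) we obtain
$$r^2=\frac{(ab-w)(1-abw)}{(a-bw)(b-aw)},\qquad1-\sigma^2=\frac{b\Gamma_1(1-w^2)}{(1-abw)(b-aw)},\qquad1-\tau^2=\frac{a\Gamma_2(1-w^2)}{(1-abw)(a-bw)} .$$
In particular $\|\sigma\|,\|\tau\|<1$, and $r\sigma=(ab-w)/(b-aw)$. Multiplying out gives
$$\begin{pmatrix}ab&br\\ar&1\end{pmatrix}\begin{pmatrix}1&-\sigma\\-\sigma&1\end{pmatrix}=\frac{b\Gamma_1}{b-aw}\begin{pmatrix}w&\tau\\ \tau w&1\end{pmatrix}.$$
So in each channel $\mathbf gL(-\sigma)$ is a positive multiple of $L(\tau)E(w)$. Both have determinant one in each channel, and hence
$$\mathbf gL(-\sigma)=L(\tau)E(w).$$
Applying this to $v$ gives the first identity in (26). Taking $J(\cdot,v)$ of both sides gives the second.

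For the third, note that $x=\eta^{1/2}(\xi+\tau)\,[\eta^{1/2}(1+\tau\xi)]^{-1}$. Therefore
$$J_\tau(\xi)\det(1+\zeta x^\dagger x)=\det\big[(1+\xi^\dagger\tau)\eta(1+\tau\xi)+\zeta(\xi^\dagger+\tau)\eta(\xi+\tau)\big].\tag{28}$$
Multiply the matrix on the right of (28) by $vw^{-1/2}$ from the left and by $w^{1/2}$ from the right. Since $v^\dagger=v^{-1}$, the result is the matrix in (9). Comparing powers of $\zeta$ gives the third identity.

Finally let $\beta=4$. Replacing $v^\dagger$ by $v^{-1}$ extends $\det v$ times the left side of (28) to a rational function on $V_n$. Its square equals the ordinary determinant of the matrix in (9) on $\Sigma_n$, which is Zariski dense in $V_n$. A rational function whose square is a polynomial is itself a polynomial, so the $p_j$ are polynomials. Their coefficients are rational in $\tau$ and $w$, because the $p_j$ are determined recursively from $p_0$ and that square.

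## Appendix B. Necessity of the parity condition

By (17), the function $\tilde\rho=\rho/(\Gamma_1^{n\nu}\Gamma_2^{m\nu})$ is real analytic in $(r_1,\dots,r_n,a,b)\in(-1,1)^{n+2}$. Suppose that it is algebraic. Setting a coordinate to zero in an analytic algebraic function leaves it algebraic: one first divides the polynomial relation by the largest possible power of that coordinate.

Set $r_2=\dots=r_n=0$. If also $b=0$, then (15) and (17) give the Gauss function
$$\tilde\rho={}_2F_1(\nu,\nu;\nu_n;a^2r_1^2),$$
because only partitions with one part contribute.

If instead $a=0$, they give the function of $m$ variables
$$\tilde\rho={}_2F_1\big(\nu,\nu;\nu_m;(x,0,\dots,0,y,\dots,y)\big),\qquad x=b^2r_1^2,\quad y=b^2,$$
with $m-n$ entries equal to $y$. This is algebraic in $(x,y)$ and analytic near the origin. Setting $y=0$ leaves the Gauss function ${}_2F_1(\nu,\nu;\nu_m;x)$.

Hence ${}_2F_1(\nu,\nu;c;x)$ is algebraic for both $c=\nu_n$ and $c=\nu_m$. Unless $c-\nu$ is a non-positive integer, we have [25, section 15.8]
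$${}_2F_1(\nu,\nu;c;x)\sim\frac{\Gamma(c)}{\Gamma(\nu)\Gamma(c-\nu)}\,(-x)^{-\nu}\log(-x),\qquad x\to-\infty .$$
No algebraic function behaves in this way. Therefore $\nu-\nu_n=\theta m$ and $\nu-\nu_m=\theta n$ are both integers. ∎
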